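# GLOBAL CONVERGENCE OF THE HYBRID CD–DY CONJUGATE GRADIENT METHOD WITH GRADIENT ERRORS BELOW AN EXPLICIT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Du proved that their hybrid CD–DY method converges globally under the Wolfe line search when gradients are exact. Under the same assumptions on the objective function, we extend their theorem to gradients with persistent errors, which enter both the directions and the line search. Let $\sigma$ be the Wolfe curvature constant and $\mu$ the parameter of the method. If $\mu\le10^{-4}$ or $\sigma\ge0.61$, the threshold for the relative error is exactly
$$\min\Big\{1-\tfrac12\sigma(1+\sigma),\ \tfrac12+\sqrt{\mu(1-\mu)}\Big\}^{1/2}.$$
Below it the true gradient norms have lower limit zero. Above it the method can stall on a convex quadratic in two variables. For the other parameters we obtain explicit lower and upper bounds. We also treat absolute errors, and show that the Dai–Yuan method tolerates every relative error level below one.

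## 1. Introduction

This paper asks how inaccurate the gradients may be before a hybrid conjugate gradient method with the Wolfe line search loses its global convergence.

The problem is
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
with $f$ continuously differentiable. At the iterate $x_k$ we know only a vector $g_k$ such that
$$\|g_k-\nabla f(x_k)\|\le\eta\|\nabla f(x_k)\|+\varepsilon,\tag{1.2}$$
where $\eta,\varepsilon\ge0$ are fixed and the norm is Euclidean. The errors are otherwise arbitrary. The iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.3}$$
and it stops if $g_k=0$. The Wolfe conditions, tested with the available vectors, are
$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.4}$$
$$g_{k+1}^Td_k>\sigma g_k^Td_k,\tag{1.5}$$
where $0<\delta<\sigma<1$. With $y_k=g_{k+1}-g_k$, the conjugate descent parameter [7] and the Dai–Yuan parameter [5] are
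$$\beta_{k+1}^{CD}=-\frac{\|g_{k+1}\|^2}{d_k^Tg_k},\qquad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$
Dai [4] used the parameter $\|g_{k+1}\|^2/\max\{d_k^Ty_k,-d_k^Tg_k\}$. The CDY method of Liu and Du [8] takes $0<\mu\le\sigma$ and
$$\beta_{k+1}=\begin{cases}0,& d_k^Tg_{k+1}\le\sigma d_k^Tg_k,\\ \beta_{k+1}^{CD},&\sigma d_k^Tg_k<d_k^Tg_{k+1}\le0,\\ \beta_{k+1}^{DY},&0<d_k^Tg_{k+1}<\mu d_k^Ty_k,\\ \mu\|g_{k+1}\|^2/d_k^Tg_{k+1},& d_k^Tg_{k+1}\ge\mu d_k^Ty_k.\end{cases}\tag{1.6}$$

For exact gradients and Wolfe steps, Dai and Yuan proved $\liminf\|\nabla f(x_k)\|=0$ for the DY method [5], and then whenever $-(1-\sigma)/(1+\sigma)\le\beta_k/\beta_k^{DY}\le1$ [6]. The main theorem of Liu and Du [8, Theorem 3] gives this conclusion for (1.6).

Relative gradient errors were studied by Carter [3] for trust region methods, and by Berahas, Cao and Scheinberg [1] for Armijo-type searches. Xie, Byrd and Nocedal [12] and Shi, Xie, Byrd and Nocedal [9] analysed modified BFGS methods with Wolfe searches and bounded errors. Among conjugate gradient methods, Wang and Li [10] treated the DY method with a perturbation added to its search direction. Berahas, O'Neill and Royer [2] controlled noise by a restart test.

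We leave formula (1.6) unchanged and let the errors enter $\beta_k$, $d_k$ and both Wolfe conditions. The proofs in [5, 6, 8] then break down, because they rest on Zoutendijk's lemma [13]. That lemma derives a lower bound on the step from (1.5), whereas errors alone can make (1.5) hold for an arbitrarily short step.

Our aim is to find the error level at which convergence is actually lost. Put $\nu=\min\{\mu,10^{-4}\}$ and
$$T(\mu)=\min\Big\{1-\frac{\sigma(1+\sigma)}2,\ \frac12+\sqrt{\mu(1-\mu)}\Big\}^{1/2},\qquad U(\vartheta)=\Big(1-\frac{(1-\vartheta)(1+\sigma)}2\Big)^{1/2}.\tag{1.7}$$
Under the assumptions of [8] on $f$, we prove the following for Wolfe steps.

* If $\eta<T(\nu)$, every infinite run of the CDY method satisfies $\liminf\|\nabla f(x_k)\|\le\varepsilon/(T(\nu)-\eta)$ (Theorem 5). The case $\eta=\varepsilon=0$ is the theorem of Liu and Du.
* The same holds with $U(\vartheta)$ in place of $T(\nu)$ whenever $\vartheta\beta_k^{DY}\le\beta_k\le\beta_k^{DY}$ and $0\le\vartheta\le1$ (Theorem 6).
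* For $n\ge2$, the constant $U(\vartheta)$ cannot be increased, and $T(\nu)$ cannot be replaced by a number larger than $T(\mu)$ (Section 4).

We have $T(\nu)=T(\mu)$ if $\mu\le10^{-4}$ or $\sigma\ge0.61$. This includes the value $\mu=10^{-6}$ used in [8]. Wolfe steps need not exist in the presence of errors, so for $\delta\le1/2$ we also prove both convergence theorems for a relaxed search that always terminates.

The normalization of $d_k$ used below is that of Dai and Yuan [5]. Null steps, and the view of a direction as a combination of gradients taken at nearby points, go back to conjugate subgradient methods such as Wolfe's [11].

## 2. The descent property

We keep the hypotheses of [8].

**Assumption (H).**

(1) $f$ is bounded below on $\Omega=\{x: f(x)\le f(x_1)\}$.

(2) $f$ is continuously differentiable, and $\nabla f$ is Lipschitz continuous with constant $L>0$ on an open set containing $\Omega$.

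We consider two line searches.

**(W)** Every $\alpha_k>0$ satisfies (1.4) and (1.5).

**(S)** Here $\delta\le1/2$, and positive numbers $\tau_k\to0$ are given. Every $\alpha_k\ge0$ satisfies (1.4). If (1.5) fails, then some trial step $\alpha'\in(0,\max\{2\alpha_k,\tau_k\}]$ violates (1.4).

When $g_k^Td_k<0$, a step satisfying (S) is found in finitely many trials, whatever the errors are. Start from any positive trial, and stop if a Wolfe step is met. If the first trial satisfies (1.4), double it until (1.4) fails and accept the preceding trial. This process ends by (H)(1). If the first trial violates (1.4), halve it until (1.4) holds and accept that trial, but take $\alpha_k=0$ once a trial of size at most $\tau_k$ has failed.

Call (1.3) *of DY type* if $0\le\beta_{k+1}\le\beta_{k+1}^{DY}$ when (1.5) holds, and $\beta_{k+1}=0$ otherwise. Write
$$a_k=-g_k^Td_k,\qquad w_k=-\frac{d_k}{a_k},\qquad v_k=\frac{g_k}{\|g_k\|^2},\qquad s_k=g_{k+1}^Tw_k,\qquad t_k=\alpha_ka_k .$$
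Then $x_{k+1}=x_k-t_kw_k$, and for $a_k>0$ condition (1.5) reads $s_k<\sigma$.

**Lemma 1.** *Consider a method of DY type with any steps. As long as $g_k\neq0$ we have $a_k>0$. Moreover,*
$$w_{k+1}=\rho_kw_k+\lambda_kv_{k+1},\qquad \lambda_k=1-\rho_ks_k,\qquad v_{k+1}^Tw_k=s_k\|v_{k+1}\|^2,\tag{2.1}$$
*where $a_{k+1}=\|g_{k+1}\|^2/\lambda_k$ and*
$$0\le\rho_k\le1,\qquad\lambda_k\ge1-\sigma,\qquad\rho_k+\lambda_k\ge1.\tag{2.2}$$
*If $s_k\ge\sigma$, then $\rho_k=0$. If $s_k<\sigma$, then*
$$(1-\rho_k)/\lambda_k=1-\beta_{k+1}/\beta_{k+1}^{DY}.\tag{2.3}$$
*The CDY method is of DY type. For $s_k<\sigma$ it has $\rho_k=\varrho(s_k)$, where $m=\mu/(1-\mu)$ and*
$$\varrho(s)=\begin{cases}1/(1+s),&0\le s\le\sigma,\\ 1,&-m\le s\le0,\\ m/|s|,&s\le-m.\end{cases}\tag{2.4}$$

*Proof.* We have $a_1=\|g_1\|^2>0$. Suppose that $a_k>0$, put $s=s_k$, and write $\beta_{k+1}=\phi\|g_{k+1}\|^2/a_k$. If $s\ge\sigma$, then $\phi=0$, and the claims hold with $\rho_k=0$ and $\lambda_k=1$.

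Let $s<\sigma$. Since $d_k^Ty_k=(1-s)a_k$, we have $\phi(1-s)=\beta_{k+1}/\beta^{DY}_{k+1}\in[0,1]$. Hence $1+\phi s\ge\phi\ge0$ and $1+\phi s>0$. By (1.3), $a_{k+1}=(1+\phi s)\|g_{k+1}\|^2$, and (2.1) holds with $\lambda_k=1/(1+\phi s)$ and $\rho_k=\phi\lambda_k$. These formulas give (2.2) and (2.3).

The last three cases of (1.6) are $0\le s<\sigma$, $-m<s<0$ and $s\le-m$. They give $\phi=1$, $1/(1-s)$ and $\mu/|s|$, respectively. In each case $0\le\phi(1-s)\le1$, and (2.4) follows. □

We record three consequences of (2.1). Drop the indices, writing $w,w^+,v$ for $w_k,w_{k+1},v_{k+1}$, and put $P=w^++w$. Squaring gives
$$\|w^+\|^2=\rho^2\|w\|^2+\lambda(1+\rho s)\|v\|^2\le\rho^2\|w\|^2+\|v\|^2.\tag{2.5}$$
Also $(1+\rho)(w^+-w)=2\lambda v-(1-\rho)P$ and $v^TP=(1+s)\|v\|^2$. Thus, for any vector $e$,
$$(1+\rho)\,e^T(w^+-w)=2\lambda e^Tv-(1-\rho)e^TP,\tag{2.6}$$
$$(1+\rho)(\|w^+\|^2-\|w\|^2)=2\lambda(1+s)\|v\|^2-(1-\rho)\|P\|^2.\tag{2.7}$$

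## 3. Global convergence

In place of Zoutendijk's lemma, we show that a failure of convergence produces a limiting run in which the true gradient is constant. We then exclude such runs.

Let $e$ be a unit vector, $0\le q<1$ and $c=\sqrt{1-q^2}$. The inversion $g\mapsto g/\|g\|^2$ maps the ball $\|g-e\|\le q$ onto
$$B=\{v:\ 2e^Tv\ge1+c^2\|v\|^2\},\tag{3.1}$$
which is the closed ball with centre $e/c^2$ and radius $q/c^2$. Every $v\in B$ satisfies
$$e^Tv\ge c\|v\|,\qquad\|v\|\ge e^Tv\ge\frac1{1+q}>\frac12.\tag{3.2}$$

A *stalled orbit of level $q$* is a sequence $(v_j,w_j,s_j,\rho_j)_{j\in\mathbb Z}$ that satisfies (2.1) and, for some unit vector $e$,
$$v_j\in B,\qquad s_j\le\sigma,\qquad0\le\rho_j\le1,\qquad\sup_j\|w_j\|<\infty .$$
Such a sequence also satisfies (2.2) and (2.5)–(2.7).

**Lemma 2.** *Suppose that (H) holds, and consider an infinite run of a method of DY type with line search (W) or (S). Assume that there are $\gamma>0$ and $0\le q<1$ such that, for all large $k$,*
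$$\|\nabla f(x_k)\|\ge\gamma,\qquad\|g_k-\nabla f(x_k)\|\le q\|\nabla f(x_k)\|.$$
*Then there is a stalled orbit of level $q$ in which every pair $(s_j,\rho_j)$ is a limit of pairs $(s_k,\rho_k)$ of the run with $s_k<\sigma$.*

*Proof.* The proof has four parts.

(i) *Long blocks with little movement.* By (1.4), all iterates lie in $\Omega$ and $\sum t_k<\infty$.

The gradient is bounded on $\Omega$. Indeed, let $x\in\Omega$ with $\nabla f(x)\ne0$. As long as the segment $x-t\nabla f(x)$, $0\le t\le1/L$, remains in $\Omega$, Lipschitz continuity gives $f(x-t\nabla f(x))\le f(x)-\frac t2\|\nabla f(x)\|^2$. So the segment cannot leave $\Omega$, and $\|\nabla f(x)\|^2\le2L(f(x_1)-\inf_\Omega f)$.

Since $\|g_k\|\ge(1-q)\gamma$ for large $k$, the sequence $v_k$ is bounded. By (2.5), $\|w_k\|\le C\sqrt k$ for some constant $C$.

For each $i\ge1$ choose an integer $p\ge1$ such that $K=(ip)^2$ satisfies $\sum_{k\ge K}t_k\le i^{-2}$. Divide the steps $K\le k<2K$ into $p$ blocks of $N_i=i^2p$ consecutive steps. On one of them, starting at $k_i$ say, the sum of the $t_k$ is at most $1/(i^2p)$. Hence
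$$\sum_{k=k_i}^{k_i+N_i-1}\|x_{k+1}-x_k\|\le\frac{\sqrt2\,C}i,\qquad\|w_{k_i}\|\le\frac{\sqrt2\,C}i\,N_i.\tag{3.3}$$

Pass to a subsequence along which $\nabla f(x_{k_i})$ converges. The limit is nonzero. Multiplying $f$, $g_k$ and $d_k$ by a positive constant, and dividing $\alpha_k$ and $\tau_k$ by it, leaves $x_k$, $s_k$ and $\rho_k$ unchanged. So we may assume that the limit is a unit vector $e$.

By (3.3) and (H), $\nabla f(x_k)\to e$ uniformly for $k\in I_i=[k_i,k_i+N_i]$ as $i\to\infty$. Therefore $\operatorname{dist}(v_k,B)\to0$ uniformly on $I_i$. Fix $\delta'$ with $1/2<\delta'<1/(1+q)$. There is a constant $V$ such that, for large $i$,
$$e^Tv_k\ge\delta',\qquad\|v_k\|\le V\qquad(k\in I_i).\tag{3.4}$$

(ii) *The vectors $w_k$ are uniformly bounded on the second half of $I_i$.* Put
$$H_k=\|w_k\|-e^Tw_k\in[0,2\|w_k\|],\qquad\theta=\frac{1-\sigma}4,\qquad R=\frac{V^2}\theta.$$
By (2.5), $\|w_{k+1}\|\le\rho_k\|w_k\|+V^2/\|w_{k+1}\|$. If $k,k+1\in I_i$ and $\|w_{k+1}\|>R$, then (2.1), (2.2) and (3.4) give
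$$H_{k+1}\le\rho_kH_k+\theta-\frac{1-\sigma}2\le H_k-\theta .$$
Thus, within $I_i$, an index $k$ is followed by at most $2\|w_k\|/\theta$ consecutive indices at which $\|w\|>R$.

By (3.3), an index with $\|w_k\|\le R$ occurs among the first $o(N_i)$ indices of $I_i$. After it, each excursion above $R$ lasts at most $2R/\theta$ steps. Since $\|w_{k+1}\|\le\|w_k\|+V$, for large $i$ we obtain
$$\|w_k\|\le R':=R+2RV/\theta$$
throughout the second half of $I_i$.

(iii) *For large $i$, at most one step in that half has $s_k\ge\sigma$.* Under (W) there is no such step. Under (S), suppose that for infinitely many $i$ there are two, say $k'<k$. Then $w_{k'+1}=v_{k'+1}$. By (3.4) and $\rho+\lambda\ge1$, induction gives $e^Tw_k\ge\delta'$. The function
$$\psi(t)=f(x_k-tw_k)-f(x_k)+\delta t$$
therefore has $\psi'(0)\le\delta-\delta'+o(1)<0$.

By (S) and Lemma 1, $\psi(t')>0$ for some $t'$ with
$$0<t'\le\max\{2t_k,\ \tau_k\|g_k\|^2/(1-\sigma)\}=o(1).$$
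So $\psi'$ has a first positive zero $t''<t'$. We have $\psi(t'')<0$, and hence $x_k-t''w_k\in\Omega$. Now (H) gives $|\psi'(0)|\le Lt''(R')^2=o(1)$. This contradicts $\delta\le1/2<\delta'$.

(iv) *Passage to the limit.* By (ii) and (iii), the blocks contain strings of consecutive steps, with lengths tending to infinity, on which $s_k<\sigma$ and $\|w_k\|\le R'$. Shift the indices so that the middle of each string has index $0$. On these strings $v_k,w_k,s_k,\rho_k$ are uniformly bounded, so a diagonal subsequence converges at every $j\in\mathbb Z$. Its limit is the required orbit. □

In the next two lemmas we use the function $F_\kappa(w)=2e^Tw-\kappa\|w\|^2$.

**Lemma 3.** *Let $A\ge0$ and $2(1-q^2)>A(1+\sigma)$. Then no stalled orbit of level $q$ satisfies $1-\rho_j\le A\lambda_j$ for all large $j$.*

*Proof.* Take $\kappa=c^2/(1+\sigma)$. By (2.6) and (2.7),
$$(1+\rho)\big(F_\kappa(w^+)-F_\kappa(w)\big)=2\lambda\big(2e^Tv-\kappa(1+s)\|v\|^2\big)+(1-\rho)\big(\kappa\|P\|^2-2e^TP\big).$$
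By (3.1) and $s\le\sigma$, we have $2e^Tv-\kappa(1+s)\|v\|^2\ge1$. Also $\kappa\|P\|^2-2e^TP\ge-1/\kappa$. If $1-\rho\le A\lambda$, the right side is therefore at least $(1-\sigma)(2-A/\kappa)>0$. If this held for all large $j$, then $F_\kappa(w_j)\to\infty$, which is impossible. □

**Lemma 4.** *If $q<T(\nu)$, there is no stalled orbit of level $q$ with $\rho_j=\varrho(s_j)$ for all $j$.*

*Proof.* Suppose that there is one. Define $c_0>0$ by $c_0^2=\frac12-\sqrt{\nu(1-\nu)}$. The hypothesis gives
$$2c^2>\sigma(1+\sigma),\qquad c^2>c_0^2\ge0.49.\tag{3.5}$$

(i) *Each $w_j$ has the form $\xi u$ with $u\in B$ and $1\le\xi<13$.* Iterating (2.1) backwards and using the convexity of $B$, we get
$$w_j=\pi_Nw_{j-N}+\xi_Nu_N,\qquad u_N\in B.$$
Here $\pi_0=1$, $\pi_N=\rho_{j-1}\cdots\rho_{j-N}$ and $\xi_N=\sum_{i=1}^N\lambda_{j-i}\pi_{i-1}$. By (2.2), $\xi_N\ge(1-\sigma)N\pi_N$ and $\xi_N+\pi_N\ge1$. The orbit is bounded and $\|u_N\|>1/2$, so $\xi_N$ is bounded and $\pi_N\to0$. In the limit, $w_j=\xi u$ with $u\in B$ and $\xi\ge1$.

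Now take $\kappa=2c^2/3$. By (2.4), $\rho s\le1/2$. So (2.5) and (3.1) give
$$F_\kappa(w^+)\ge\rho F_\kappa(w)+\lambda\big(2e^Tv-\kappa(1+\rho s)\|v\|^2\big)\ge\rho F_\kappa(w).$$
Hence $F_\kappa(w_j)\ge\pi_NF_\kappa(w_{j-N})\to0$. It follows that $\|w_j\|\le2/\kappa=3/c^2$, and $\xi\le2\|w_j\|\le6/c^2<13$.

(ii) *Some index $j$ has $s_j\ge-m$.* Otherwise every step has $\rho|s|=m$ and $\lambda=1+m$. For one such step put
$$\hat w=\frac w{\|w\|},\quad\hat w^+=\frac{w^+}{\|w^+\|},\quad\hat v=\frac v{\|w^+\|},\quad\hat\rho=\rho\frac{\|w\|}{\|w^+\|},\quad l=|s|\frac{\|w^+\|}{\|w\|}.$$
These quantities satisfy (2.1) with $-l$ in place of $s$, and $\hat\rho\,l=m$. By (i) and (3.2), $e^T\hat w>0$ and $e^T\hat v\ge c\|\hat v\|$.

If $\hat\rho\ge1$, then $e^T(\hat w^+-\hat w)\ge c\|\hat v\|$.

If $\hat\rho<1$, put $\hat P=\hat w^++\hat w$. Then (2.7) gives
$$(1-\hat\rho)\|\hat P\|^2=2\lambda(1-l)\|\hat v\|^2.$$
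In particular $m<l\le1$, so $\nu\le\mu<1/2$. Since $\hat\rho+l\ge2\sqrt m$,
$$\frac{(1-\hat\rho)(1-l)}{2\lambda}\le\frac{1+m-2\sqrt m}{2(1+m)}=\frac12-\sqrt{\mu(1-\mu)}\le c_0^2 .$$
Thus $(1-\hat\rho)\|\hat P\|\le2\lambda c_0\|\hat v\|$, and (2.6) yields
$$e^T(\hat w^+-\hat w)\ge\frac{2\lambda}{1+\hat\rho}(c-c_0)\|\hat v\|\ge(c-c_0)\|\hat v\|.$$

By (i) and (3.2), $\|\hat v\|\ge c^2/6$. So in both cases $e^Tw_j/\|w_j\|$ increases by at least $(c-c_0)c^2/6$ at every step. This is impossible.

(iii) *If $s_j\ge-m$, then $s_{j+1}\ge0$.* Write $w=w_j$ and $w^+=w_{j+1}$. We have $s_{j+1}=g^Tw^+$, where $g=v_{j+2}/\|v_{j+2}\|^2$ satisfies $\|g-e\|\le q$. So it suffices to prove
$$e^Tw^+\ge q\|w^+\|.\tag{3.6}$$
If $c\ge q$, this follows from (i) and (3.2). Let $c<q$. Then (3.5) gives $\sigma(1+\sigma)<1$, whence $\sigma<0.62$ and $(1-\sigma)^2>(1+\sigma)^2/20$.

By (2.4), $w^+=\rho(w+bv)$ with $b=\max\{1,1-s\}$, and $1\le b+s\le1+\sigma$. Write $w=\xi u$ as in (i). By (3.1),
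$$2e^T(w+bv)\ge(\xi+b)+c^2\big(\|w\|^2/\xi+b\|v\|^2\big)>0.$$
The inequality of arithmetic and geometric means gives
$$\big(e^T(w+bv)\big)^2\ge c^2(\xi+b)\Big(\frac{\|w\|^2}\xi+b\|v\|^2\Big)=c^2\Big(\|w+bv\|^2+\frac b\xi\|w-\xi v\|^2\Big).$$
By (2.1), $w=sv+w_\perp$ with $w_\perp$ orthogonal to $v$. Since $b\ge1$, $1\le\xi<13$ and $s\le\sigma$,
$$\frac b\xi\|w-\xi v\|^2\ge(1-\sigma)^2\|v\|^2+\frac{\|w_\perp\|^2}{13}\ge\frac{(1+\sigma)^2\|v\|^2+\|w_\perp\|^2}{20}\ge\frac{\|w+bv\|^2}{20}.$$
Finally $\frac{21}{20}c^2>0.51>q^2$ by (3.5). This proves (3.6).

By (ii) and (iii), $0\le s_j\le\sigma$ for all large $j$. For these indices $1-\rho_j=s_j\lambda_j\le\sigma\lambda_j$. In view of (3.5), this contradicts Lemma 3 with $A=\sigma$. □

**Theorem 5.** *Suppose that (H) holds. Consider the CDY method (1.3), (1.6) with $0<\mu\le\sigma$ and line search (W) or (S). Let $\nu=\min\{\mu,10^{-4}\}$, and assume (1.2) with $\eta<T(\nu)$. Then either $g_k=0$ for some $k$, in which case $\|\nabla f(x_k)\|\le\varepsilon/(1-\eta)$, or*
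$$\liminf_{k\to\infty}\|\nabla f(x_k)\|\le\frac{\varepsilon}{T(\nu)-\eta}.\tag{3.7}$$

*Proof.* The bound for $g_k=0$ is immediate from (1.2). Suppose that the run is infinite and (3.7) fails. Then there is $\gamma>\varepsilon/(T(\nu)-\eta)$ with $\|\nabla f(x_k)\|\ge\gamma$ for all large $k$. Lemma 2 applies with $q=\eta+\varepsilon/\gamma<T(\nu)$. Since $\varrho$ is continuous on $(-\infty,\sigma]$, the resulting orbit has $\rho_j=\varrho(s_j)$. This contradicts Lemma 4. □

**Theorem 6.** *Suppose that (H) holds, and let $0\le\vartheta\le1$. Consider a method of DY type with line search (W) or (S), such that $\beta_{k+1}\ge\vartheta\beta_{k+1}^{DY}$ whenever (1.5) holds. If (1.2) holds with $\eta<U(\vartheta)$, then the conclusion of Theorem 5 holds with $U(\vartheta)$ in place of $T(\nu)$.*

*Proof.* As above, a failure yields a stalled orbit of level $q<U(\vartheta)$. By (2.3), this orbit satisfies $1-\rho_j\le(1-\vartheta)\lambda_j$ for all $j$. This contradicts Lemma 3 with $A=1-\vartheta$. □

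Theorem 6 covers steepest descent ($\vartheta=0$), Dai's method [4] ($\vartheta=1-\sigma$) and the DY method ($\vartheta=1$, with $U(1)=1$).

**Corollary.** *Suppose that (H) holds, $0<\mu\le\sigma\le0.6$, and $\|g_k-\nabla f(x_k)\|\le\|\nabla f(x_k)\|/\sqrt2$ for all $k$. Then the CDY method with Wolfe steps either stops at a stationary point or satisfies $\liminf\|\nabla f(x_k)\|=0$.*

*Proof.* Both terms in the minimum defining $T(\nu)^2$ exceed $1/2$. Apply Theorem 5 with $\varepsilon=0$. □

## 4. Sharpness results

We now show that Wolfe steps can stall on the simplest quadratic when the errors are larger.

**Theorem 7.** *Let $n\ge2$ and $0<\delta<\sigma<1$. Consider one of the following methods:*

*(a) the CDY method, with $\bar\eta=T(\mu)$;*

*(b) the method $\beta_k=\vartheta\beta_k^{DY}$, where $0\le\vartheta<1$, with $\bar\eta=U(\vartheta)$;*

*(c) Dai's method, with $\bar\eta=U(1-\sigma)$.*

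*Let $f(x)=\|x\|^2/2$ and $\|x_1\|=r>0$, and suppose that $\eta r+\varepsilon>\bar\eta r$. Then there are infinite runs satisfying (1.2) and (W) whose iterates all lie in an arbitrarily small neighbourhood of $x_1$.*

*Proof.* By scaling and rotation we may take $r=1$ and work in a plane, with $x_1=e=(1,0)$. For each of these methods, $\rho_k$ depends only on $s_k$. Given $s\in(-1,\sigma)$ whose corresponding $\rho$ is less than $1$, put $\lambda=1-\rho s$ and define $c,q>0$ by
$$c^2=\frac{(1-\rho)(1+s)}{2\lambda},\qquad q^2=1-c^2=\frac{(1+\rho)(1-s)}{2\lambda}.\tag{4.1}$$

We first choose $s$ so that $q<\eta+\varepsilon$. As $s\uparrow\sigma$, formula (2.3) gives $q\to U(\vartheta)$ in case (b), and $q^2\to1-\sigma(1+\sigma)/2$ in cases (a) and (c). In case (a) with $\mu<1/2$ we may also take $s=-\sqrt m$. Then $\rho=\sqrt m$ and $q^2=\frac12+\sqrt{\mu(1-\mu)}$. For $\mu\ge1/2$ this second choice is not needed, because
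$$\tfrac12+\sqrt{\mu(1-\mu)}\ge\tfrac32-\sigma\ge1-\tfrac12\sigma(1+\sigma).\tag{4.2}$$
So a suitable $s$ exists in every case.

Define
$$h_\pm=(c^2,\pm cq),\qquad z_\pm=\Big(\frac{1+s}{2c^2},\ \pm\frac{1-s}{2cq}\Big)=\lambda\Big(\frac1{1-\rho},\ \pm\frac{q}{c(1+\rho)}\Big).$$
Then $\|h_\pm-e\|=q$, $\|h_\pm\|=c$, and
$$h_\mp^Tz_\pm=s,\qquad\rho z_\pm+\lambda\frac{h_\mp}{\|h_\mp\|^2}=z_\mp,\qquad e^Tz_\pm\ge1.\tag{4.3}$$
Since $\lambda\le1+\rho$, formula (4.1) gives $2q^2\ge1-s$. Hence
$$2e^Tz_+-1-c^2\|z_+\|^2=\frac{4q^4-(1-s)^2}{4c^2q^2}\ge0.$$
By (3.1), the vector $g_1=z_+/\|z_+\|^2$ therefore satisfies $\|g_1-e\|\le q$.

Take this $g_1$, so that $w_1=z_+$. Let $g_k=h_-$ for even $k$ and $g_k=h_+$ for odd $k\ge3$. By Lemma 1 and (4.3), $w_k$ alternates between $z_+$ and $z_-$, and $s_k=s<\sigma$ for every $k$. Thus (1.5) always holds.

Choose $\alpha_k$ so that $t_k=\zeta2^{-k}$ with $\zeta>0$, and put $Z=\|z_+\|$. Then $\|x_k-e\|\le\zeta Z$. For all sufficiently small $\zeta$,
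$$\|g_k-\nabla f(x_k)\|\le q+\zeta Z\le\eta(1-\zeta Z)+\varepsilon\le\eta\|\nabla f(x_k)\|+\varepsilon$$
and
$$f(x_{k+1})-f(x_k)=-t_k\big(x_k^Tw_k-\tfrac12t_kZ^2\big)\le-t_k(1-2\zeta Z^2)\le-\delta t_k .$$
These are (1.2) and (1.4). □

For $\varepsilon=0$, Theorem 7 shows that convergence can fail whenever $\eta>\bar\eta$. For $\eta<\bar\eta$ and $\varepsilon>0$, it applies to every $r<\varepsilon/(\bar\eta-\eta)$, so no smaller bound on $\liminf\|\nabla f(x_k)\|$ is valid. For the DY method, $g_1=0$ is admissible whenever $(1-\eta)\|\nabla f(x_1)\|\le\varepsilon$. Hence the constant in Theorem 6 is sharp for every $\vartheta\in[0,1]$.

The constant in Theorem 5 is sharp whenever $T(\nu)=T(\mu)$. This equality is trivial for $\mu\le10^{-4}$. It also holds for $\mu>10^{-4}$ and $\sigma\ge0.61$. In that case $1-\sigma(1+\sigma)/2<0.509$, and this term attains both minima (use (4.2) if $\mu\ge1/2$).

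Table 1 evaluates the thresholds at the parameters used in the experiments of [8].

**Table 1.** Relative error thresholds for $\sigma=0.1$ and $\mu=10^{-6}$

| Method | Threshold | Value |
|---|---|---|
| Steepest descent | $U(0)$ | 0.6708 |
| CDY | $T(\mu)$ | 0.7078 |
| Dai [4] | $U(1-\sigma)$ | 0.9721 |
| DY | $U(1)$ | 1 |

These thresholds describe the worst case over all Wolfe steps, so a particular line search may tolerate more. For $\mu>10^{-4}$ and $\sigma<0.61$, we have shown only that the threshold of the CDY method lies between $T(10^{-4})$ and $T(\mu)$.
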